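# Estimating a smoothly varying tail index faster than the one-sample rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the extreme-value index $\gamma(x_0)$ of a conditional Pareto-type distribution, and its derivatives, can be estimated. If all $n$ observations are taken at $x_0$, the optimal rate is $n^{-\beta/(2\beta+1)}$, where $\beta$ is the second order exponent. We show that observations spread over the covariate range can give a faster rate.

We take a regular fixed design on an interval, an interior point with $\gamma'(x_0)\ne0$, and a second order parameter $-a-b/\gamma(x)$ with $a,b$ known. Suppose that $\gamma$ has $m+1$ bounded derivatives and that, at each fixed response level, the normalised second order remainder has $m$ bounded derivatives in the covariate. Then the minimax rate for $\gamma^{(j)}(x_0)$ is
$$n^{-\beta/(2\beta+1)}(\log n)^{-\lambda},\qquad \lambda=\frac{m-\beta}{2\beta+1}-j,$$
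provided $\lambda>0$. If both functions are Gevrey of order $s\ge1$, the gain over the one-sample rate lies between two factors of the form $\exp\{-c(\log n)^{1/s}\}$. In the analytic case it is therefore a power of $n$. No gain is possible if $\lambda\le0$, or at a point where $\gamma$ is largest.

## 1 Introduction

We consider a response whose distribution, given a covariate value $x$, is of Pareto type:
$$1-F(z\mid x)=z^{-1/\gamma(x)}\,l(z;x),\qquad z\ge1,\ \gamma(x)>0,\tag{1}$$
with $l(\cdot\,;x)$ slowly varying. How well $\gamma$ can be estimated depends on how quickly $l$ settles. Suppose that $l(tz;x)/l(z;x)-1$ is of order $z^{\rho(x)}$ with $\rho(x)<0$. For a point of interest $x_0$ put
$$\beta=-\rho(x_0)\gamma(x_0),\qquad r=\frac{\beta}{2\beta+1}.\tag{2}$$
With $n$ observations from $F(\cdot\mid x_0)$, the Hill estimator attains the rate $n^{-r}$ (Hall, 1982), and no estimator does better uniformly (Hall and Welsh, 1984). Drees (2001) sharpened this bound, and Carpentier and Kim (2015) found the cost of not knowing $\beta$. We call $n^{-r}$ the *one-sample rate*.

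For the regression problem, Beirlant and Goegebeur (2004) fitted the generalized Pareto distribution to the $N$ exceedances of a threshold $u$, using local polynomials of degree $p$ and bandwidth $h$. This gives estimates of $\gamma$ and its derivatives. For odd $p$, their mean squared error for $\gamma(x_0)$ has terms of order $(Nh)^{-1}$, $u^{2\rho}$ and $h^{2p+2}$. With $N$ of order $nu^{-1/\gamma}$, balancing these terms gives the rate
$$n^{-1/\{2+1/\beta+1/(p+1)\}}.\tag{3}$$
Later local estimators also converge like the inverse square root of the local number of exceedances; see Gardes and Girard (2008), de Haan and Zhou (2021) and Daouia et al. (2023). Bias corrections such as that of Dierckx et al. (2014) use the exact form of the remainder, whereas we only assume its order. As $p$ grows, (3) approaches the one-sample rate, which therefore looks like the natural limit.

We show that it is not the limit. The starting point is a feature of Beirlant and Goegebeur's assumptions. Their conditions C.6 and C.9 make the second order term regular in $x$ *at a fixed level $z$ of the response*. At such a level, the normalised remainder changes slowly with $x$. But if $\gamma'(x_0)\neq0$ and $z$ is a power of $n$, the exceedance probability changes by a constant factor over a distance $1/\log n$. The remainder can thus be measured on the heavier-tailed side of $x_0$, where exceedances are plentiful, and extrapolated back.

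We determine the order of the resulting gain exactly under finite smoothness, and up to a constant in the exponent under Gevrey smoothness. The gain occurs even when $-\rho(x)\gamma(x)$ is constant, so that every covariate value has the same one-sample rate. To our knowledge, neither the gain nor the corresponding lower bounds have appeared before.

Several ingredients are borrowed.

- Telescoping over levels, with a different resolution at each level, is the idea behind sparse grids (Smolyak, 1963) and multilevel Monte Carlo (Giles, 2008).
- Exceedance counts at the levels $e^y$ were used by Carpentier and Kim (2015).
- Integrating a kernel against a step function is due to Gasser and Müller (1979).
- Extrapolation by polynomials of growing degree is studied by Demanet and Townsend (2019).
- Our lower bounds adapt the two-point argument of Hall and Welsh (1984).

Section 2 introduces the estimator and Section 3 states the upper and lower bounds. Bandwidths and thresholds are specified in Section 4, and Section 5 gives examples. The proofs are in the appendices.

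## 2 Estimation over a ladder of thresholds

Let $Z_1,\dots,Z_n$ be independent, with $Z_i\sim F(\cdot\mid x_i)$ and $0\le x_1\le\dots\le x_n\le1$. Fix $x_0\in(0,1)$. Throughout we write
$$L=\log n,\qquad \alpha=1/\gamma,\qquad \theta=-\rho,\qquad \kappa=\alpha+2\theta .$$
The values of the last three functions at $x_0$ are $\alpha_0,\theta_0,\kappa_0$, so that $r=\theta_0/\kappa_0$.

For $y=0,1,\dots$ let
$$\pi_y(x)=\frac{1-F(e^{y+1}\mid x)}{1-F(e^{y}\mid x)},\qquad \pi(x)=e^{-\alpha(x)}.$$
Then $\pi_y\to\pi$ as $y\to\infty$. With $\pi_{-1}=0$ we have $\pi=\sum_{y\ge0}(\pi_y-\pi_{y-1})$, and the term with index $y$ is of size $e^{-y\theta}$. We estimate each term with its own bandwidth.

A raw estimate of $\pi_y(x)$ comes from the nearest exceedance. Let $i$ be the first index with $x_i\ge x$ and $Z_i>e^y$, and put
$$\hat\pi_y(x)=\mathbf 1\{Z_i>e^{y+1}\}.$$
If there is no such index, put $\hat\pi_y(x)=0$. Also put $\hat\pi_{-1}=0$.

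For integers $0\le k<q$, let $K_{q,k}$ be the polynomial of degree less than $q$ such that
$$\int_1^2K_{q,k}(u)P(u)\,du=P^{(k)}(0)$$
for all polynomials $P$ of degree less than $q$. Given a direction $\zeta=\pm1$, bandwidths $h_y$ and orders $q_y$, define
$$\mathcal D_{y,k}f=(\zeta h_y)^{-k}\int_1^2K_{q_y,k}(u)\,f(x_0+\zeta h_yu)\,du .$$
This extrapolates $f^{(k)}(x_0)$ from a window on one side of $x_0$. Given also a top level $T$ and a pilot estimate $\tilde\theta$ of $\theta$, we estimate $\pi^{(j)}(x_0)$ by
$$\hat\pi^{[j]}=\sum_{y=0}^{T}\sum_{k=0}^j\binom jk\,(e^{-y\tilde\theta})^{(j-k)}(x_0)\;\mathcal D_{y,k}\big\{e^{y\tilde\theta}(\hat\pi_y-\hat\pi_{y-1})\big\}.\tag{4}$$

Since $\gamma=-1/\log\pi$, the chain rule expresses $\gamma^{(j)}(x_0)$ as a smooth function of $\pi(x_0),\dots,\pi^{(j)}(x_0)$. Substituting $\hat\pi^{[0]},\dots,\hat\pi^{[j]}$ defines our estimator $\hat\gamma^{[j]}$. It is set to zero if $\hat\pi^{[0]}\notin(0,1)$.

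## 3 Optimal rates of convergence

Let $m\in\{1,2,\dots,\infty\}$ and $s\ge1$. Denote by $\mathcal B_m(M)$ the set of $f\in C^m[0,1]$ with
$$\sup|f^{(k)}|\le M^{k+1}(k!)^s\qquad\text{for all integers }0\le k\le m .$$
For finite $m$ the value of $s$ is immaterial. For $m=\infty$ this is a Gevrey class of order $s$, and $s=1$ is the analytic case. We use the following conditions.

**H.1.** $x_i=F_X^{-1}\{(i-1)/(n-1)\}$, where $F_X$ has a density on $[0,1]$ that is bounded away from $0$ and $\infty$.

**H.2.** $\gamma\in\mathcal B_{m+1}(M)$ and $\gamma\ge1/M$.

**H.3.** $\rho=-a-b/\gamma$, for known constants $a,b\ge0$ with $a+b>0$. Further, $1/M\le l\le M$, and for all $z\ge1$ and $v\in[0,1]$ the function
$$R(v,z;x)=z^{-\rho(x)}\left\{\frac{l(e^vz;x)}{l(z;x)}-1\right\}$$
belongs to $\mathcal B_m(M)$ as a function of $x$.

Let $\mathcal F_m$ be the class of conditional distributions (1) satisfying H.2 and H.3.

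Condition H.1 is the design of Beirlant and Goegebeur (2004). For $m=1$, H.3 is a uniform counterpart of their C.6 and C.9. It requires regularity in $x$ of the whole remainder, but it does not require $R$ to converge as $z\to\infty$.

For finite $m$ put
$$\lambda=\frac{m-\beta}{2\beta+1}-j=m-j-(2m+1)r.\tag{5}$$
Note that $r$ and $\lambda$ may depend on $F$ through $\gamma(x_0)$.

**Theorem 1.** *Assume H.1, and fix $j\ge0$ and $\eta>0$. Let $\mathcal F'$ consist of those $F\in\mathcal F_m$ with $|\gamma'(x_0)|\ge\eta$ and, if $m<\infty$, with $\lambda\ge\eta$. With the choices of Section 4,*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal F'}P_F\big(|\hat\gamma^{[j]}-\gamma^{(j)}(x_0)|>A\psi_n\big)=0,$$
*where*

*(i) $\psi_n=n^{-r}(\log n)^{-\lambda}$ if $m<\infty$;*

*(ii) $\psi_n=n^{-r}\exp\{-c(\log n)^{1/s}\}$ for some $c>0$ if $m=\infty$.*

The proof is given in Appendix 2. The next theorem, proved in Appendix 3, shows how far any estimator can go.

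**Theorem 2.** *Assume H.1 and fix an integer $0\le j\le m$. Let $\gamma_*$ be a positive function in $\mathcal B_{m+1}(M')$ for some $M'$, let $F_*(z\mid x)=1-z^{-1/\gamma_*(x)}$, and compute $r$ and $\lambda$ at $F_*$. Let $\psi_n$ be as in one of the following cases.*

*(i) $m<\infty$ and $\psi_n=n^{-r}(\log n)^{-\lambda}$. If $\lambda<0$, one may instead take $\psi_n=n^{-r+\delta}$ for a suitable $\delta>0$.*

*(ii) $m=\infty$ and $\psi_n=n^{-r}\exp\{-C(\log n)^{1/s}\}$ for a suitable $C>0$.*

*(iii) $\psi_n=n^{-r}$, and either $\gamma_*$ attains its maximum at $x_0$, or H.1 is replaced by $x_1=\dots=x_n=x_0$.*

*Then, for all sufficiently large $M$, there are $c>0$ and $F_n\in\mathcal F_m$, whose index functions $\gamma_n$ satisfy $\|\gamma_n-\gamma_*\|_{C^1}=O(n^{-c})$, such that for large $n$*
$$\inf_{\hat\gamma}\ \max_{F\in\{F_*,F_n\}}P_F\big(|\hat\gamma-\gamma^{(j)}(x_0)|\ge c\,\psi_n\big)\ge c .$$

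Suppose $F_*$ satisfies the two restrictions of Theorem 1 with strict inequality. Then $F_n$ eventually satisfies them too, and the rates $\psi_n$ computed at $F_*$ and $F_n$ are equivalent. Hence, for large $M$, the rate in Theorem 1(i) is minimax, including the power of the logarithm. The rate in Theorem 1(ii) is minimax up to the constant in the exponent.

Three consequences follow.

- For finite $m$ and $\gamma'(x_0)\ne0$, the one-sample rate can be beaten exactly when $m>\beta+j(2\beta+1)$. For $\gamma(x_0)$ itself, one derivative of the remainder suffices if $\beta<1$.
- In the analytic case, $\gamma$ and each of its derivatives can be estimated at such a point at a rate $n^{-r-c}$, with $c>0$ depending on the order of the derivative.
- By Theorem 2(iii), there is no gain around a constant index, and none from taking all observations at $x_0$. The gain comes from the variation of the index.

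## 4 Bandwidth and threshold selection

We compute the tuning parameters from the observations with odd index, and (4) from those with even index. Fix a compact interval $U\subset(0,1)$ with $x_0$ in its interior.

**Pilot estimate.** Divide $U$ into $\lceil e^{\sqrt L}\rceil$ equal cells. Let $\bar\pi$ equal, on each cell, the average of $\hat\pi_y$ over that cell, with $y=\lceil\sqrt L\rceil$. Among the functions satisfying H.2, choose $\tilde\gamma$ to minimise $\sup_U|e^{-1/\tilde\gamma}-\bar\pi|$ to within $1/n$. For measurability, take the first suitable element of a fixed countable subset that is dense in the supremum norm. Put
$$\tilde\theta=a+b/\tilde\gamma,\qquad \tilde\kappa=1/\tilde\gamma(x_0)+2\tilde\theta(x_0),\qquad \zeta=\operatorname{sign}\tilde\gamma'(x_0),$$
with $\operatorname{sign}0=1$. The windows thus lie on the side where the tail appears heavier.

**Finite $m$.** Let $t=\tilde\kappa^{-1}\log(n/L^{2m+1})$, $T=\lceil t+(\log L)^2\rceil$, $q_y=m$ and
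$$h_y=\begin{cases}(ne^{-\tilde\kappa y})^{-1/(2m+1)},& y\le t,\\ (1+y-t)^2/L,& y>t.\end{cases}\tag{6}$$
Up to level $t$ this is the usual balance of bias and variance. Above $t$ the window moves away from $x_0$ fast enough to make up for the higher threshold.

**Infinite $m$.** Let $\varepsilon>0$ be a sufficiently small constant depending on the class. Put $t=L/\tilde\kappa$, $w=\varepsilon^3L^{1/s}$ and $T=\lceil t+w\rceil$. Fix an integer $m_0\ge\bar\beta+(j+1)(2\bar\beta+1)$, where $\bar\beta=aM+b$. Take
$$(q_y,h_y)=\begin{cases}\big(m_0,\ (ne^{-\tilde\kappa y})^{-1/(2m_0+1)}\big),& y\le t-w,\\ \big(\lceil\varepsilon^2L^{1/s}\rceil,\ \varepsilon L^{1/s-1}\big),& y>t-w.\end{cases}\tag{7}$$

## 5 Examples

**Burr distributions.** The simulations of Beirlant and Goegebeur (2004) use $1-F(z\mid x)=(1+z^{\tau(x)})^{-1}$. Here $\gamma=1/\tau$, $a=0$, $b=1$ and
$$R(v,z;x)=\frac{1-e^{-v\tau(x)}}{1+(e^vz)^{-\tau(x)}}.$$
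As a function of $\tau$, this is holomorphic and bounded on $|\arg\tau|<\pi/4$, uniformly in $z$ and $v$. By the composition rule of Appendix 1, H.3 follows from H.2 after enlarging $M$.

For their choice $\tau(x)=\exp(0.5+x)$, the index is analytic and strictly monotone, and $\beta=1$ everywhere. The local linear rate (3) is $n^{-2/7}$ and the one-sample rate is $n^{-1/3}$. At each interior point, Theorem 1 gives $n^{-1/3}(\log n)^{-(m-1)/3}$ over classes of finite order $m\ge2$, and $n^{-1/3-c}$ over analytic classes. These are uniform statements over classes containing the Burr distribution, and make no use of its parametric form.

**Constant second order parameter.** Suppose $l(z;x)=\Psi(\gamma(x),z^{-a})$, with $\Psi$ positive and real analytic on $(0,\infty)\times[0,1]$. Then H.3 with $b=0$ again follows from H.2 after enlarging $M$. This covers $1-F(z\mid x)=(1+z)^{-1/\gamma(x)}$, with $a=1$, and the Student distribution with $1/\gamma(x)$ degrees of freedom, with $a=2$.

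## 6 Conclusion

When the second order remainder is smooth enough in the covariate, a tail index with non-zero slope can be estimated faster than from a sample of the same size taken at the point of interest. We found the exact order of this gain under finite smoothness, and showed that it is polynomial in the analytic case.

The results are asymptotic, and we make no claim about moderate samples. They require $a$ and $b$ to be known, and smoothness to hold at fixed response levels. We have not determined the best exponent in the analytic case, and for $\lambda\le0$ we give only lower bounds. These questions, and adaptation to $a$, $b$ and $m$, are left for further work.

## Appendix 1: Auxiliary results

Below, $n$ is large and $c,C$ are positive constants that may change from line to line. They may depend on the class, $j$, $x_0$, $U$ and the design density, but not on $n$, $F$, the level, the bandwidth or the kernel order.

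Call a family of functions *$m$-bounded* if it lies in some $\mathcal B_m(C)$, possibly after restriction to $U$. Sums and products preserve this property, by Leibniz' rule.

So does composition with functions $\Phi$ that are holomorphic and uniformly bounded on a fixed complex neighbourhood of a compact interval containing the ranges. Indeed,
$$\frac{(\Phi\circ f)^{(k)}}{k!}=\sum_{i=1}^k\frac{\Phi^{(i)}(f)}{i!}\sum_{\substack{k_1+\dots+k_i=k\\k_\nu\ge1}}\ \prod_{\nu=1}^i\frac{f^{(k_\nu)}}{k_\nu!}$$
has $2^{k-1}$ terms, each at most $C^{k+1}(k!)^{s-1}$ in absolute value.

In particular, $\alpha$, $\theta$, $\pi$ and $\{e^{-u\theta}:u\ge0\}$ are $(m+1)$-bounded. By H.3,
$$\pi_y=\pi+e^{-y\theta}g_y,\qquad g_y=\pi\,R(1,e^y;\cdot),\tag{A1.1}$$
where the $g_y$ are $m$-bounded. Hence the $\pi_y$ are uniformly Lipschitz.

**Lemma A.1.** *For $0\le k<q$ we have $\|K_{q,k}\|_{L^2[1,2]}\le k!\,22^q$. If $h\neq0$ and $f$ is $C^q$ between $x$ and $x+2h$, then*
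$$\left|h^{-k}\int_1^2K_{q,k}(u)f(x+hu)\,du-f^{(k)}(x)\right|\le k!\,44^q\,|h|^{q-k}\,\frac{\sup|f^{(q)}|}{q!}.\tag{A1.2}$$

*Proof.* Let $\phi_i(u)=\sqrt{2i+1}\,P_i(2u-3)$ be the orthonormal Legendre polynomials on $[1,2]$. Then $K_{q,k}=\sum_{i<q}\phi_i^{(k)}(0)\phi_i$. Laplace's integral gives $|P_i(\xi)|\le(2|\xi|+1)^i$ for complex $\xi$. Cauchy's estimate on the unit circle then gives $|\phi_i^{(k)}(0)|\le k!\sqrt{2i+1}\,11^i$. So the norm is at most $k!\,q\,11^q\le k!\,22^q$. For (A1.2), subtract from $f$ its Taylor polynomial of degree $q-1$ at $x$. ∎

**Lemma A.2.** *Compute $\hat\pi_y$ from either half of the sample. Let $0\le y\le CL$, and let $W$ be a deterministic square integrable function supported in $U$. Suppose $ne^{-y\alpha}\ge L^2$ on the support of $W$. Then*
$$E\left(\int W(\hat\pi_y-\pi_y)\right)^2\le\frac Cn\int W^2e^{y\alpha}.$$

*Proof.* The positions of the exceedances of $e^y$ cut $[0,1]$ into intervals $J$. Let $\Delta(x)$ be the length of the interval containing $x$. Given these positions, the indicators $\mathbf 1\{Z_i>e^{y+1}\}$ of the exceedances are independent with means $\pi_y(x_i)$. The conditional variance of $\int W\hat\pi_y$ is therefore at most
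$$\sum_J\Big(\int_JW\Big)^2\le\int W^2\Delta .$$

The conditional bias of $\hat\pi_y(x)$ is at most $C\Delta(x)$ for $x\in U$. If there is an exceedance to the right of $x$, this is the Lipschitz property. If there is none, then $\Delta(x)\ge1-\max U$. Since $\Delta\le1$, the squared conditional bias of the integral is also at most $C\int W^2\Delta$.

It remains to bound $E\Delta(x)$. Put $S=e^{-y\alpha(x)}$. Within distance $1/L$ of $x$, each observation exceeds $e^y$ with probability at least $cS$. By H.1, for $v\le1/L$, the probability of no exceedance in $[x,x+v]$ is at most $Ce^{-cnSv}$. The same holds for $[x-v,x]$. Hence
$$E\Delta(x)\le \frac C{nS}+Ce^{-cnS/L}\le\frac C{nS},$$
because $nS/L\ge\sqrt{nS}$. ∎

**Lemma A.3.** *On an event determined by the odd observations, whose probability tends to one uniformly over $\mathcal F_m$, the function $L(\tilde\gamma-\gamma)$ is $m$-bounded on $U$.*

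*Proof.* Let $y=\lceil\sqrt L\rceil$. By Lemma A.2, each cell average of $\hat\pi_y-\pi_y$ has second moment at most $e^{C\sqrt L}/n$. By Chebyshev's inequality, all these averages are at most $e^{-\sqrt L}$ in absolute value, except with probability $e^{C\sqrt L}/n$. On this event (A1.1) gives $\sup_U|\bar\pi-\pi|\le Ce^{-c\sqrt L}$. So $f=\tilde\gamma-\gamma$ satisfies
$$\sup_U|f|\le\delta:=Ce^{-c\sqrt L}.$$

Also, $f$ is $(m+1)$-bounded. Let $x\in U$ and $|h|\le|U|/4$, and choose the sign of $h$ so that $x+2h\in U$. For $k<q\le m+1$, Lemma A.1 gives
$$|f^{(k)}(x)|\le k!\,C^q|h|^{-k}\big\{\delta+|h|^q(q!)^{s-1}\big\}.$$
If $m<\infty$, take $q=m+1$ and $|h|=\delta^{1/q}|U|/4$. This gives $|f^{(k)}|\le C\delta^{1/(m+1)}$ for $k\le m$.

If $m=\infty$ and $k\geq1$, take $q=2k$ and $|h|=\delta^{1/q}k^{1-s}|U|/4$. This gives $|f^{(k)}|\le\delta^{1/2}C^{k+1}(k!)^s$.

Every fixed positive power of $\delta$ is $o(1/L)$, and the lemma follows. ∎

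## Appendix 2: Upper bounds

**Proof of Theorem 1.** Condition on the odd observations, on the event of Lemma A.3. Then $L(\tilde\theta-\theta)$ is $m$-bounded on $U$, $|\tilde\kappa-\kappa_0|\le C/L$, and $\zeta$ is the sign of $\gamma'(x_0)$. Since $T\le CL$, for $y\le T$ we have
$$e^{y\tilde\theta}\asymp e^{y\theta}\ \text{ on }U,\qquad e^{y\tilde\kappa}\asymp e^{y\kappa_0}.$$

We have $\kappa=2a+(1+2b)\alpha$, the derivative $\alpha''$ is bounded, and $|\gamma'(x_0)|\ge\eta$. So, for $h$ below a fixed constant,
$$\alpha\le\alpha_0\quad\text{and}\quad\kappa\le\kappa_0-ch\qquad\text{on }x_0+\zeta[h,2h].\tag{A2.1}$$
All our bandwidths are below that constant, provided $\varepsilon$ is small.

Moreover, $\alpha_0/\kappa_0=1-2r$, and $r$ is bounded away from zero. Hence $\alpha_0T\le(1-c)L$, again for small $\varepsilon$. Lemma A.2 therefore applies at every level and in every window.

*Error at one level.* Put $N_y=ne^{-\kappa_0y}$, so that $e^{-\theta_0y}=n^{-r}N_y^r$. Let $E_y$ be the root mean squared error of the term with index $y$ in (4), as an estimator of $(\pi_y-\pi_{y-1})^{(j)}(x_0)$. Write $h=h_y$ and $q=q_y$. We claim that
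$$E_y\le C^q\,n^{-r}N_y^r\,(L+h^{-1})^j\Big\{h^q(q!)^{s-1}+(hN_y)^{-1/2}e^{-chy}\Big\}.\tag{A2.2}$$

To see this, let $G_y=e^{y\tilde\theta}(\pi_y-\pi_{y-1})$. For $y=0$ this is $\pi_0$. For $y\ge1$, (A1.1) gives
$$G_y=e^{y(\tilde\theta-\theta)}(g_y-e^\theta g_{y-1}).$$
So the $G_y$ are $m$-bounded on $U$. Also,
$$|(e^{-y\tilde\theta})^{(j-k)}(x_0)|\le CL^{j-k}e^{-\theta_0y}.$$
Apply Leibniz' rule to $\pi_y-\pi_{y-1}=e^{-y\tilde\theta}G_y$, and (A1.2) to $G_y$. This gives the first term of (A2.2).

The term with index $y$ in (4) has the form $\int W(\hat\pi_y-\hat\pi_{y-1})$, with $W$ supported on $x_0+\zeta[h,2h]$. By Lemma A.1 and (A2.1),
$$\int W^2e^{y\alpha}\le C^qe^{-2\theta_0y}(L+h^{-1})^{2j}\,h^{-1}e^{(\kappa_0-ch)y}.$$
Lemma A.2, applied at levels $y$ and $y-1$, gives the second term of (A2.2).

By Minkowski's inequality and (A1.1), the root mean squared error of $\hat\pi^{[j]}$ is at most
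$$\sum_{y=0}^TE_y+CL^je^{-\theta_0T}.\tag{A2.3}$$

*Finite $m$.* Since $\lambda>0$, we have $j<m$. By the definition of $t$, $ne^{-\kappa_0t}\asymp L^{2m+1}$.

For $y\le t$, (6) gives $h_y\asymp N_y^{-1/(2m+1)}$ and $h_y\le1/L$. Hence, by (5),
$$E_y\le Cn^{-r}N_y^rh_y^{m-j}\le Cn^{-r}N_y^{-\lambda/(2m+1)}.\tag{A2.4}$$
As $\lambda\ge\eta$, these bounds increase geometrically in $y$. Their sum over $y\le t$ is at most $Cn^{-r}L^{-\lambda}$.

For $y=t+v$ with $v>0$, we have $N_y\asymp L^{2m+1}e^{-\kappa_0v}$, $h_y=(1+v)^2/L$ and $y\ge cL$. Therefore
$$(h_yN_y)^{-1/2}e^{-ch_yy}\le CL^{-m}e^{\kappa_0v/2-c(1+v)^2}\le CL^{-m}.$$
It follows that
$$E_y\le Cn^{-r}L^{-\lambda}(1+v)^{2m}e^{-\theta_0v}.$$
The sum over $y>t$ is again at most $Cn^{-r}L^{-\lambda}$.

The last term of (A2.3) is at most $Cn^{-r}L^{m-\lambda}e^{-\theta_0(\log L)^2}$, which is of smaller order.

*Infinite $m$.* Now $ne^{-\kappa_0t}\asymp1$.

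For $y\le t-w$ we have $N_y\ge ce^{\kappa_0w}$, so $h_y\le1/L$. The bound (A2.4) then holds with $m_0$ in place of $m$, and the corresponding $\lambda$ is at least one. These levels contribute at most $Cn^{-r}e^{-cw}$.

For the remaining levels, $|\log N_y|\le C(w+1)$, $y\ge cL$ and $h^{-1}\le L$. By (7), $hq^{s-1}\le\varepsilon$ when $2\varepsilon^2\le1$. So (A2.2) gives
$$E_y\le n^{-r}L^Ce^{Cw}\Big\{(C\varepsilon)^q+\exp\big(Cq-c\varepsilon L^{1/s}\big)\Big\},$$
with $c$ and $C$ independent of $\varepsilon$. Recall that $q\sim\varepsilon^2L^{1/s}$ and $w=\varepsilon^3L^{1/s}$. For small $\varepsilon$ the braces are at most $2e^{-q}$, and $Cw\le q/2$. There are at most $CL$ such levels.

The last term of (A2.3) is at most $CL^jn^{-r}e^{-\theta_0w}$. Altogether, (A2.3) is at most $n^{-r}\exp(-c'L^{1/s})$ for some $c'>0$.

*Conclusion.* In both cases the same bounds, or better ones, hold for $\hat\pi^{[k]}$ with $k<j$. The vector $(\pi(x_0),\dots,\pi^{(j)}(x_0))$ lies in a compact subset of $(0,1)\times\mathbb R^j$, near which the map to $\gamma^{(j)}(x_0)$ is Lipschitz. Markov's inequality and Lemma A.3 complete the proof. ∎

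## Appendix 3: Lower bounds

**Proof of Theorem 2.** Here $\alpha,\theta,\kappa$ refer to $F_*$, and the constants do not depend on $M$. Let $\varphi(u)=u^je^{-u^2}$. Cauchy's estimate on circles of radius $\sqrt k$ gives
$$\sup_{\mathbb R}|\varphi^{(k)}|\le C^{k+1}(k!)^{1/2}.\tag{A3.1}$$

We will choose an amplitude $A\le1$, a width $h\in[n^{-\varepsilon},1]$ and a level $t\in[L/(2\kappa_0),L/\kappa_0]$, where $\varepsilon>0$ is a small constant. Define
$$g(x)=A\,\varphi\Big(\frac{x-x_0}h\Big),\qquad D=e^{-t\theta}g,$$
$$1-F_n(e^y\mid x)=\exp\{-\alpha(x)y-D(x)(y-t)_+\},\qquad y\ge0 .$$
Thus $F_n$ agrees with $F_*$ up to the level $e^t$, which is the same for all $x$. Above that level it has index $\gamma_n=1/(\alpha+D)$. In each case below, $g$ will be $m$-bounded and $hg$ will be $(m+1)$-bounded.

*Membership of the class.* Let $\theta_-=\min\theta$. Then
$$D=h^{-1}e^{-t\theta_-/2}\cdot hg\cdot e^{-t(\theta-\theta_-/2)}.$$
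If $\varepsilon<\theta_-/(8\kappa_0)$, this shows that $n^cD$ is $(m+1)$-bounded for some $c>0$. Hence $F_n$ is a distribution, H.2 holds for large $M$, and $\|\gamma_n-\gamma_*\|_{C^1}=O(n^{-c})$.

The slowly varying part of $F_n$ is $l(e^y;x)=\exp\{D(x)\min(y,t)\}$, which is uniformly close to one. The value of $-\rho$ at $F_n$ is $\theta+bD$.

For $y\ge t$ we have $R(v,e^y;\cdot)=0$. For $y<t$, put $\omega=\min(v,t-y)$ and $\Phi(u)=(e^u-1)/u$. Then
$$R(v,e^y;\cdot)=e^{byD}\,e^{-(t-y)\theta}\,g\,\omega\,\Phi(\omega D).$$
Every factor is $m$-bounded. So $F_n\in\mathcal F_m$ for large $M$.

*Separation.* We have $\gamma_n-\gamma_*=-D/\{\alpha(\alpha+D)\}$, and the derivatives of $D$ of order less than $j$ vanish at $x_0$. Hence
$$|\gamma_n^{(j)}(x_0)-\gamma_*^{(j)}(x_0)|\ge cAh^{-j}e^{-\theta_0t}.\tag{A3.2}$$

*Divergence.* Above the level $t$, the excess of $\log Z$ is exponential under both laws. So the Kullback–Leibler divergence between $F_*(\cdot\mid x)$ and $F_n(\cdot\mid x)$ is
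$$e^{-t\alpha}\{D/\alpha-\log(1+D/\alpha)\}\le Ce^{-t\kappa}g^2.\tag{A3.3}$$
With $u=(x-x_0)/h$, the Lipschitz property of $\kappa$ gives
$$-t\kappa(x)\le-t\kappa_0+Cth|u|\le-t\kappa_0+Ct^2h^2+u^2.$$
By H.1, the sum of $u^{2j}e^{-u^2}$ over the design points is at most $Cnh$. The divergence $\mathcal K$ between the laws of the whole sample therefore satisfies
$$\mathcal K\le CnhA^2\exp(-\kappa_0t+Ct^2h^2).\tag{A3.4}$$

The two error probabilities of any test sum to at least $e^{-\mathcal K}/2$ (Tsybakov, 2009, Theorem 2.2). So it suffices to make $\mathcal K$ bounded while the right side of (A3.2) is at least $c\psi_n$.

*Case (i).* Take $\varepsilon\le1/(4m+2)$ and $n^{-\varepsilon}\le h\le1/L$. Put
$$A=h^m,\qquad t=\kappa_0^{-1}\log(nh^{2m+1}).$$
Then $g$ and $hg$ are bounded as required, and (A3.4) gives $\mathcal K\le C$. The separation (A3.2) is
$$ch^{m-j}(nh^{2m+1})^{-r}=cn^{-r}h^\lambda .$$
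The choice $h=1/L$ gives the first assertion. If $\lambda<0$, the choice $h=n^{-\varepsilon}$ gives the second.

*Case (ii).* Put $\nu=s-\tfrac12$, and for a constant $B\ge\nu$ take
$$h=L^{-\nu/s},\qquad t=L/\kappa_0,\qquad A=\exp(-BL^{1/s}).$$
For every $k$,
$$h^{-k}(k!)^{-\nu}=\big\{(h^{-1/\nu})^k/k!\big\}^\nu\le\exp(\nu L^{1/s}).$$
Together with (A3.1), this shows that $g$ is $\infty$-bounded. Since $t^2h^2=L^{1/s}/\kappa_0^2$, (A3.4) gives $\mathcal K\le C$ once $B$ is large. The separation is at least $cn^{-r}\exp(-BL^{1/s})$.

*Case (iii).* Take $A=h=1$ and $t=L/\kappa_0$. Under either hypothesis, $\kappa(x_i)\ge\kappa_0$ for all $i$. Summing (A3.3) gives $\mathcal K\le Cne^{-\kappa_0t}=C$. The separation is $cn^{-r}$. ∎
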